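# Which Estimands Have Tractable Most Influential Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *most influential set* (MIS) is a group of $k$ observations whose deletion moves an estimate furthest. For linear-fractional estimands, exact MIS can be found by repeated top-$k$ selection. We determine how far exact computation extends. For every analytic, semialgebraic function of a second-moment or covariance matrix of fixed dimension, finding an MIS is either solvable in polynomial time or NP-hard, and a decidable local condition tells which. A single list of sets, built from the data alone, solves every tractable case. With fixed residualized inputs, and unless $\mathrm P=\mathrm{NP}$, the only rational estimands that are tractable in both signed directions are monotone transformations of linear-fractional ones. Once the mean is refitted, every nonconstant scale-invariant estimand is NP-hard in each direction. For deletion of clusters, we obtain a dichotomy for arbitrary polynomial moments.

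## 1. Introduction

Most influential sets describe how strongly an empirical conclusion depends on a few observations. An analyst fixes an estimand and a budget $k$, and asks which $k$ deletions raise or lower the estimate most. Small sets can overturn published findings (Broderick et al., 2020), and only an optimal set, or a valid bound, shows that a finding survives every deletion of that size.

Most methods are approximate. They rank observations by influence, delete them greedily, or combine the two (Broderick et al., 2020; Kuschnig et al., 2021; Weiner et al., 2026). Their failure modes are well documented (Hu et al., 2024; Huang et al., 2025). Other work bounds the largest change in a least-squares coefficient (Moitra and Rohatgi, 2023; Rubinstein and Hopkins, 2025).

Exact methods have been found one estimand at a time. Freund and Hopkins (2023) treat binary regressors and difference-in-differences. Konrad and Kuschnig (2026a) observe that a slope on fixed residualized inputs is a ratio of two sums, so that the method of Dinkelbach (1967) finds its MIS by repeated top-$k$ selection. They later use this structure for inference on tipping fractions (Konrad and Kuschnig, 2026b). They name the linear-fractional form as a limitation and leave nonlinear targets to future work. This raises the question of whether the form is merely convenient or marks the boundary of exact computation.

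In this paper, we locate that boundary for the estimands of linear-model practice. These include regression and instrumental-variable (IV) coefficients, correlations, and classical test statistics. The boundary is determined by what happens when weight is moved between two observations of equal influence.

### 1.1 Contributions

- **Dichotomy.** For each estimand in our class, exact MIS selection is polynomial or NP-hard, according to an explicit and decidable condition (Theorem 1).
- **Algorithm.** One list of polynomially many sets contains an MIS for every tractable estimand and every $k$. Unless $\mathrm P=\mathrm{NP}$, enumerating top-$k$ sets of quadratic scores succeeds whenever any polynomial algorithm does.
- **Converse.** We characterize the estimands that are tractable in both directions. Among rational estimands on fixed residualized inputs, the linear-fractional form is necessary as well as sufficient (Theorem 2).
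- **Scope.** We classify cluster deletion for arbitrary polynomial moments (Theorem 3) and settle a range of standard statistics. For example, maximizing the absolute $t$-statistic of a residualized slope is polynomial, while minimizing it is NP-hard.

### 1.2 Outline

Section 2 defines the problem and reviews the closest results. Section 3 presents the condition, the algorithm and the theorems, and Section 4 applies them. Section 5 discusses limitations and Section 6 concludes. Full proofs are in the Appendix.

## 2. Second-Moment Setting

### 2.1 Model and Estimands

The data are $z_1,\dots,z_n\in\mathbb Q^p$, where $p\ge2$ is fixed. We delete $k$ observations, $1\le k<n$, and retain $m=n-k$. For retention weights in $\mathcal W=\{w\in[0,1]^n:\sum_i w_i=m\}$, put

$$
c_w=\frac{\iota}{m}\sum_i w_iz_i,\qquad
\Sigma_w=\frac1m\sum_i w_i(z_i-c_w)(z_i-c_w)^\top .
$$

The switch $\iota\in\{0,1\}$ selects one of two settings.

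- With $\iota=0$, the inputs are used as given. This covers residuals from any first stage that is held fixed, as in Konrad and Kuschnig (2026a).
- With $\iota=1$, the mean is re-estimated after deletion, as in a regression with an intercept.

In both settings, controls that are included as coordinates of $z_i$ are refitted.

**Definition (Estimand).** An *estimand* is a nonconstant real-analytic function $f$ on an open convex set $\Omega$ of positive definite $p\times p$ matrices, whose graph is semialgebraic and defined over $\mathbb Q$.

This includes rational functions and expressions involving square roots or simple eigenvalues. The domain excludes singularities, such as a vanishing first stage.

**Assumption 1 (Admissibility).** $\Sigma_w\in\Omega$ for all $w\in\mathcal W$.

If $\iota=0$, or if $\Omega$ is the whole positive definite cone, it suffices that this holds for integral $w$. All inputs below are assumed admissible.

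### 2.2 Influence and Most Influential Sets

Write $\Sigma_{-\mathbb S}$ for the matrix obtained by deleting $\mathbb S\subset[n]$.

**Definition (Most Influential Set).** A size-$k$ MIS for $f$ is a maximizer of $f(\Sigma_{-\mathbb S})$ over $|\mathbb S|=k$. The opposite direction corresponds to $-f$.

Let $\Psi=\Psi(\Sigma)$ be the symmetric gradient of $f$, so that $Df(\Sigma)[E]=\operatorname{tr}(\Psi E)$, and put $\tau=\operatorname{tr}(\Psi\Sigma)$. An observation at position $x$ relative to the center has influence function $x^\top\Psi x-\tau$. We abbreviate $x\circ v=xv^\top+vx^\top$.

**Proposition 1 (Swap Path).** *Write $z_i-c_w=x+v$ and $z_j-c_w=x-v$, and let $w(t)=w+\frac{mt}{2}(e_i-e_j)$. Then*

$$
\Sigma_{w(t)}=\Sigma_w+t\,x\circ v-\iota t^2vv^\top. \tag{1}
$$

*Proof.* The second moment about $c_w$ changes by $\frac t2\{(x+v)(x+v)^\top-(x-v)(x-v)^\top\}=t\,x\circ v$. If $\iota=1$, the mean moves by $tv$, and recentering subtracts $t^2vv^\top$. ∎

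Along this path, $f$ has first derivative $2x^\top\Psi v$ at $t=0$. Its second derivative is

$$
\kappa(\Sigma,x,v)=D^2f(\Sigma)[x\circ v,\,x\circ v]-2\iota\,v^\top\Psi v .
$$

### 2.3 Limitations of Existing Approaches

Three lines of work come closest to ours.

- *Sufficient conditions.* Ratios of sums can be maximized in linear time (Eppstein and Hirschberg, 1997). A function is *quasi-convex* if its sublevel sets are convex. Such functions of a sum of vectors can be maximized in polynomial time in fixed dimension, and quasi-convexity along edge directions suffices (Hwang and Rothblum, 1996; Onn and Rothblum, 2004). These results do not say when the problem is hard.
- *Separation by quadrics.* Bernholt and Fischer (2004) compute the minimum covariance determinant by enumerating sets cut out by quadrics. Algorithm 1 uses their idea. Our contribution is to identify the estimands for which it is exact and to show that all others are NP-hard.
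- *Lower bounds.* The lower bound of Moitra and Rohatgi (2023) concerns least squares in growing dimension. Fixed-dimensional hardness is known for particular selection objectives, sometimes with a tractable opposite direction (Eppstein and Lueker, 2002). We know of no earlier classification of a whole class of estimands.

## 3. Method

### 3.1 Concave Ties

**Definition (Concave Tie).** A triple $(\Sigma,x,v)\in\Omega\times\mathbb R^p\times\mathbb R^p$ is a *concave tie* of $f$ if

1. $x^\top\Psi x<\tau$;
2. $\Psi x\ne0$ and $x^\top\Psi v=0$;
3. $\kappa(\Sigma,x,v)<0$.

We call $f$ *tractable* if it has no concave tie and no local maximum, strict or otherwise.

Condition 1 says that observations near $x$ have below-average influence, which makes them candidates for deletion. Condition 2 says that $v$ is tangent to a smooth contour of the influence function. Observations along this contour are tied to first order. Condition 3 says that a balanced selection among them beats a one-sided selection. Balancing numbers exactly is a partition problem.

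### 3.2 Algorithm and Complexity

Let $N=(p+1)(p+2)/2$ be the dimension of the space of polynomials of degree at most two on $\mathbb R^p$.

> **Algorithm 1: Universal MIS list**
>
> 1. Start a list $\mathcal L$ with the complement of every set of fewer than $N$ observations.
> 2. Replace $z_i$ by $z_i+\epsilon\,(i,i^3,i^9,\dots,i^{3^{p-1}})$, with $\epsilon>0$ infinitesimal.
> 3. For every $N-1$ perturbed points, find a nonzero quadratic polynomial $q$ that vanishes on them. Add to $\mathcal L$ each union of the points where $q>0$ with a subset of these $N-1$ points. Repeat with $-q$.
> 4. Given $f$ and $k$, evaluate the size-$k$ members of $\mathcal L$ on the original data and return the best.

The list has $O(n^{N-1})$ members and does not depend on $f$, $\iota$ or $k$. The algorithm uses $O(n^N)$ arithmetic operations and $O(n^{N-1})$ comparisons of values of $f$. Its bit complexity is polynomial.

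### 3.3 The Dichotomy

**Theorem 1 (Dichotomy for Exact MIS).** *Fix an estimand $f$ and $\iota\in\{0,1\}$.*

*(a) If $f$ is tractable, Algorithm 1 returns an MIS for every admissible input. If $m\ge N$, some MIS is a top-$k$ set of a nonconstant score of degree at most two.*

*(b) Otherwise, finding an MIS is NP-hard. This holds even if the data lie in a fixed bounded set and $k/n$ is below any fixed positive constant.*

*Given a formula for the graph of $f$, it is decidable which case applies.*

*Proof sketch.* For (a), maximize over fractional weights. Two fractional observations give a local maximum along their swap path. After a perturbation, a strict maximum of this kind yields a concave tie. The relaxation therefore has an integral solution, and its optimality conditions give the score. One family of estimands, with $\iota=1$ and gradients of rank one, needs a separate argument.

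For (b), place the numbers of a partition instance along the contour through a concave tie, and add observations that no optimal solution deletes. Local maxima are handled by a variant of this construction. See Appendices A2 and A3.

Decidability follows from Tarski's theorem, since tractability is a first-order statement over the reals.

**Remark (Quasi-convexity is not the criterion).** For $p=2$ and $\iota=0$, the estimand $f=-\det(\Sigma-I)$ has a strict maximum along the multiples of $I$, so it is not quasi-convex. It is nevertheless tractable: $\kappa=-2\det(x\circ v)\ge0$, and strict convexity in $\Sigma_{12}$ excludes local maxima. Conversely, for $\iota=1$, the linear estimand $\operatorname{tr}\Sigma$ is NP-hard by Lemma 3 below.

### 3.4 Tractability in Both Directions

An audit usually needs both $f$ and $-f$. Call a function *flat* if each nonempty level set is the intersection of its domain with a hyperplane.

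**Theorem 2 (Converse to the Linear-fractional Reduction).**

*(a) Let $\iota=0$. Then $f$ and $-f$ are both tractable if and only if $f$ is flat. If $f$ is rational, this holds if and only if*

$$
f(\Sigma)=h\!\left(\frac{\operatorname{tr}(A\Sigma)+a}{\operatorname{tr}(B\Sigma)+b}\right),
$$

*with $h$ strictly monotone and the denominator positive on $\Omega$.*

*(b) Let $\iota=1$. Then $f$ and $-f$ are both tractable if and only if $f$ is flat and $\operatorname{rank}\Psi\le1$ on $\Omega$. If $f$ is invariant under $\Sigma\mapsto s\Sigma$, then each direction is NP-hard.*

*Proof sketch.* For $\iota=0$, the two directions impose opposite signs on $\kappa$, which must therefore vanish on tied pairs. This forces the Hessian to vanish on the tangent space of each level set. For $\iota=1$, the term $-2v^\top\Psi v$ dominates when $x$ is small. See Appendix A4.

**Remark (Estimating equations).** For $\iota=0$, flatness means that the estimate is the root $\eta$ of one scalar equation $\sum_i(z_i^\top A_\eta z_i+a_\eta)=0$. Whether $k$ deletions can reach the value $\eta$ is then decided by one top-$k$ selection. Convex level sets are also the classical condition for a functional to be elicitable by a loss (Osband, 1985; Steinwart et al., 2014). Theorem 2 gives that condition a computational meaning.

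### 3.5 Clusters and Higher Moments

Let $\varphi:\mathbb R^p\to\mathbb R^d$ have polynomial coordinates with rational coefficients, and let $1,\varphi_1,\dots,\varphi_d$ be linearly independent. Let $F$ be nonconstant, analytic and semialgebraic over $\mathbb Q$ on an open convex subset of $\operatorname{conv}\varphi(\mathbb R^p)$. The estimate is $F$ evaluated at the retained average of $\varphi$, and we assume that all feasible averages lie in the domain. This class includes kurtosis and heteroskedasticity-robust variances.

Suppose that the units of deletion are clusters of $r$ observations each, as in a balanced panel.

**Theorem 3 (Dichotomy for Clusters).** *If $F$ is quasi-convex, an MIS can be found in polynomial time for every $r$. Otherwise, finding one is NP-hard for some fixed $r$. Both directions fall in the first case if and only if $F$ is flat. For rational $F$, this means that $F$ is a strictly monotone function of a ratio of affine functions.*

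The first sentence is the result of Onn and Rothblum (2004). The rest is proved in Appendix A5.

## 4. Applications

Write $X$ for a regressor, $Y$ for the outcome, and $U$ for controls or instruments. "P" denotes polynomial time.

| Estimand | Increase, $\iota=0$ | Decrease, $\iota=0$ | Each direction, $\iota=1$ |
|---|---|---|---|
| Univariate least-squares slope | P | P | NP-hard |
| IV slope, one instrument | P | P | NP-hard |
| Orthogonal-regression slope | P | P | NP-hard |
| Absolute $t$-statistic of a univariate slope | P | NP-hard | NP-hard |
| $R^2$ and overall $F$-statistic | P | NP-hard | NP-hard |
| Coefficient with refitted controls | NP-hard | NP-hard | NP-hard |
| Two-stage least squares, two instruments | NP-hard | NP-hard | NP-hard |

All rows are scale-invariant, so the last column is Theorem 2(b). We verify the other two columns.

**Slopes.** The first two rows are $\Sigma_{XY}/\Sigma_{XX}$ and $\Sigma_{UY}/\Sigma_{UX}$, the latter on $\Sigma_{UX}>0$. On $\Sigma_{XY}>0$, the orthogonal slope $\beta>0$ satisfies $\beta-1/\beta=(\Sigma_{YY}-\Sigma_{XX})/\Sigma_{XY}$. All three are flat.

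**Test statistics.** For fixed $m$, the classical statistics $|t|$ and $F$ are increasing in

$$
R^2=\max_\gamma\ \frac{2\gamma^\top\Sigma_{XY}-\gamma^\top\Sigma_{XX}\gamma}{\Sigma_{YY}} .
$$

A maximum of linear-fractional functions is quasi-convex, and hence tractable for $\iota=0$ by Lemma 2. But $R^2$ is not flat. The matrices with off-diagonal entry $1$ and diagonals $(1,4)$ and $(4,1)$ have $R^2=1/4$, while their midpoint has $R^2=4/25$. For more regressors, append an identity block. Minimizing $R^2$ is therefore NP-hard. In the univariate case, this holds even on the domain $\Sigma_{XY}>0$, where no deletion changes the sign of the slope.

**Controls and instruments.** Replacing $Y$ by $-Y$ exchanges the two directions, so it suffices to find a nonconvex level set. All matrices here have unit diagonal.

With one control, the coefficient on $X$ vanishes at $\Sigma_{XY}=1/4$, $\Sigma_{XU}=\Sigma_{YU}=\pm1/2$, and equals $1/4$ at the midpoint. Further controls are handled by an identity block.

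With two instruments, take the domain where the entries of $\Sigma_{UX}$ have a positive sum, and set $\Sigma_{UU}=I$ and $\Sigma_{XY}=0$. The estimate vanishes at $(\Sigma_{UX},\Sigma_{UY})=(e_1,e_2)/2$ and at $(e_2,e_1)/2$. It equals $1$ at the midpoint.

## 5. Discussion

### 5.1 Practical Use

Holding the adjustments fixed, as Konrad and Kuschnig do, is what makes a general exact audit of a slope possible. Refitting the mean already changes the complexity class. Theorem 2 also shows that the search for further rational targets with exact two-sided algorithms can be confined to ratios of sums. One-sided questions leave more room, as $R^2$ illustrates.

### 5.2 Limitations

The hardness is of the weak kind, and this is unavoidable. For integer data of polynomial magnitude, dynamic programming over the retained sums solves every problem considered here in polynomial time. The theorems concern exact optimization on numerical inputs, and do not exclude good approximations or fast solutions on typical data.

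The coordinates of $z_i$ are unrestricted. Special designs, such as a binary treatment, can be easier. The exponent of Algorithm 1 grows quadratically in $p$, so Dinkelbach's method remains preferable where it applies.

### 5.3 Extensions

For moments of degree above two, we classify cluster deletion but not deletion of single observations. The proof of Theorem 1(a) uses a property of quadratic features: the difference between two of them is a tangent vector at their midpoint. A classification without this property remains open.

## 6. Conclusion

For analytic, semialgebraic functions of a second-moment or covariance matrix, the complexity of exact MIS selection is determined by a local condition. Without concave ties and local maxima, one list of top-$k$ sets contains an optimal solution. With either, the problem is NP-hard. Among rational estimands on fixed residualized inputs, the linear-fractional ones and their monotone transformations are exactly those that are tractable in both directions.

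## Impact Statement

These results indicate when an exact robustness audit can be expected. They could also guide selective deletion, particularly because strengthening a test statistic can be easier than weakening it. Reporting all exclusions remains the appropriate safeguard.

---

## A1. Preliminaries

We use the following standard facts. For (F2)–(F4), see Bochnak et al. (1998) and Basu et al. (2006).

- **(F1)** A nonzero analytic function on a connected open set has a nowhere dense zero set. A local maximum of a nonconstant analytic function of one variable is strict, with a deficit of exact order $t^{2j}$ at distance $t$, for some $j\ge1$.
- **(F2)** A smooth semialgebraic function has finitely many critical values. Semialgebraic maps do not increase dimension.
- **(F3)** (Łojasiewicz.) Let $u,g$ be continuous and semialgebraic on a compact semialgebraic set, with $u^{-1}(0)\subset g^{-1}(0)$. Then $|g|^J\le C|u|$ for some constants $J,C$.
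- **(F4)** A nonempty semialgebraic set defined with real algebraic coefficients contains an algebraic point. A fixed first-order formula with rational parameters can be decided in polynomial time, and a bounded solution can be approximated to polynomially many bits in polynomial time.
- **(F5)** Given integers $a_1,\dots,a_{2k}$, it is NP-complete to decide whether some $k$ of them sum to zero. This is equal-cardinality partition (Garey and Johnson, 1979, SP12), after replacing sizes $s_i$ by $2ks_i-\sum_j s_j$.

A point is *regular* if the gradient there is nonzero.

**Lemma 1 (Tilting).** *Let $F$ be smooth near $0$. Suppose that $t\mapsto F(tv)$ has a strict local maximum at $0$ and that $DF(0)\ne0$. Then there are regular points $a$ arbitrarily near $0$, and vectors $b$, with $DF(a)[b]=0$ and $D^2F(a)[b,b]<0$.*

*Proof.* Choose $y$ with $DF(0)[y]>0$. The implicit function theorem gives a smooth $h$ with $h(0)=0$ and $F(tv+h(t)y)=F(0)$. Since $F(tv)<F(0)$ and $F$ increases along $y$, we have $h(t)>0$ for small $t\ne0$. Thus $h$ is not concave on any neighborhood of $0$, and $h''(t)>0$ for some arbitrarily small $t$.

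Put $a=tv+h(t)y$ and $b=v+h'(t)y$. Differentiating the identity once gives $DF(a)[b]=0$. Differentiating twice gives $D^2F(a)[b,b]=-h''(t)DF(a)[y]<0$. ∎

The next lemma is a version of a classical second-order test (see Crouzeix, 1980) that allows critical points.

**Lemma 2 (Quasi-convexity).** *Let $F$ be nonconstant, analytic and semialgebraic on an open convex set. The following are equivalent.*

1. *$F$ is quasi-convex.*
2. *No restriction of $F$ to a line has a strict local maximum.*
3. *$F$ has no local maximum, and $D^2F(\mu)[\xi,\xi]\ge0$ whenever $\mu$ is regular and $DF(\mu)[\xi]=0$.*

*Proof.* Statements 1 and 2 are equivalent by (F1). Statement 2 implies statement 3, because a local maximum of $F$ is strict along any line through it on which $F$ is nonconstant.

Assume statement 3, and suppose that $F(\mu+t\xi)<F(\mu)$ for $0<|t|\le\delta$. For $\mu'$ in a small ball around $\mu$, the maximum

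$$
M(\mu')=\max_{|t|\le\delta}F(\mu'+t\xi)
$$

is attained only at interior $t$. Each maximizer is a strict local maximum on its line, so it is a critical point by Lemma 1 and statement 3. The continuous function $M$ thus takes only critical values, and is constant by (F2). Hence $F(\mu')\le M(\mu')=F(\mu)$ throughout the ball, which contradicts statement 3. ∎

## A2. Proof of Theorem 1(a)

Call $f$ *exceptional* if $\iota=1$ and $\operatorname{rank}\Psi\le1$ throughout $\Omega$.

**Lemma 3 (Centering).** *Let $\iota=1$. If $\tau\ge0$ and $\operatorname{rank}\Psi\ge2$ at some $\Sigma$, then $f$ has a concave tie.*

*Proof.* Since $\Sigma\succ0$ and $\operatorname{tr}(\Psi\Sigma)\ge0$, the matrix $\Psi$ has an eigenvector $v$ with positive eigenvalue. Let $x\perp v$ be an eigenvector with nonzero eigenvalue. If $\tau=0$, then $\Psi$ is indefinite, and we choose that eigenvalue negative.

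For small $s>0$, the triple $(\Sigma,sx,v)$ satisfies conditions 1 and 2. It also has $\kappa=O(s^2)-2v^\top\Psi v<0$. ∎

**Lemma 4 (Swaps).** *Suppose that $f$ is not exceptional and has no concave tie. Let $\Sigma$ be regular, with $x^\top\Psi x+v^\top\Psi v<\tau$. Then*

$$
g(t)=f(\Sigma+t\,x\circ v-\iota t^2vv^\top)
$$

*has no strict local maximum at $0$.*

*Proof.* We first show the following, for arbitrary $\Sigma,x,v$.

> $(\ast)$ If $x^\top\Psi x<\tau$, $\Psi x\ne0$, and $g$ has a strict local maximum at $0$, then $f$ has a concave tie.

Put $\Sigma_a=\Sigma+x\circ a-\iota aa^\top$, $x_a=x-\iota a$ and $F(a)=f(\Sigma_a)$. Since $\Sigma_{a+b}=\Sigma_a+x_a\circ b-\iota bb^\top$,

$$
DF(a)[b]=2x_a^\top\Psi(\Sigma_a)b,\qquad D^2F(a)[b,b]=\kappa(\Sigma_a,x_a,b).
$$

Lemma 1 applies to $F$. For small $a$, the resulting triple $(\Sigma_a,x_a,b)$ is a concave tie. This proves $(\ast)$.

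Now assume the hypotheses of the lemma, and suppose that $g$ has a strict local maximum at $0$. We find a concave tie in each of three cases.

*Case 1: $v^\top\Psi v<0$.* Near $\Sigma$, subtracting a positive multiple of $vv^\top$ increases $f$. Hence $f(\Sigma+t\,x\circ v)\le g(t)$ for small $t$, and the left side also has a strict local maximum at $0$.

Apply Lemma 1 to $a\mapsto f(\Sigma+v\circ a)$, whose gradient at $0$ is $2\Psi v\ne0$. We obtain $\Sigma'$ near $\Sigma$ and a vector $b$ with

$$
v^\top\Psi(\Sigma')v<0,\qquad v^\top\Psi(\Sigma')b=0,\qquad D^2f(\Sigma')[v\circ b,v\circ b]<0 .
$$

Then $(\Sigma',sv,b)$ is a concave tie for large $s$.

In the remaining cases $v^\top\Psi v\ge0$, so $x^\top\Psi x<\tau$. By $(\ast)$ we may assume that $\Psi x=0$. This gives $\tau>v^\top\Psi v\ge0$.

*Case 2: $\iota=1$.* Since $f$ is not exceptional, (F1) applied to a $2\times2$ minor shows that $\operatorname{rank}\Psi\ge2$ on a dense set. This set contains a point with $\tau>0$, and Lemma 3 applies.

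*Case 3: $\iota=0$.* Choose an open ball $\mathcal U$ around $(\Sigma,x,v)$ on which $\Psi\ne0$, $x^\top\Psi x<\tau$ and $v^\top\Psi v<\tau$. Let

$$
\mathcal B=\{(\Sigma',x',v')\in\mathcal U:\ \Psi(\Sigma')x'=\Psi(\Sigma')v'=0\}.
$$

Each fiber over $\Sigma'$ has codimension at least two, and so does $\mathcal B$. By (F2), the set

$$
\mathcal B'=\{(\Sigma'-t\,x'\circ v',\,x',\,v'):\ (\Sigma',x',v')\in\mathcal B,\ t\in\mathbb R\}
$$

has empty interior.

Fix a small $\delta$ with $g(\pm\delta)<g(0)$, and take $(\Sigma_1,x_1,v_1)\notin\mathcal B'$ sufficiently near $(\Sigma,x,v)$. The function $t\mapsto f(\Sigma_1+t\,x_1\circ v_1)$ has a strict local maximum at some $t_1\in(-\delta,\delta)$. The triple $(\Sigma_1+t_1x_1\circ v_1,x_1,v_1)$ lies in $\mathcal U\setminus\mathcal B$. Now $(\ast)$ applies, after exchanging $x_1$ and $v_1$ if necessary. ∎

**Lemma 5 (Rank one).** *A tractable exceptional estimand is quasi-convex.*

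*Proof.* Near a regular point, write $\Psi=\sigma uu^\top$, with $\sigma=\pm1$ and $u$ a smooth function of $\Sigma$. The Hessian is

$$
H[E,E']=2\sigma\,(Du[E])^\top E'u .
$$

Thus every symmetric $E'$ with $E'u=0$ lies in the kernel of $H$.

Let $\operatorname{tr}(\Psi E)=0$, so that $v=Eu$ is orthogonal to $u$. Choose $x=su$, $s\ne0$, with $x^\top\Psi x<\tau$. A small $s$ works if $\sigma=1$, and a large $s$ works if $\sigma=-1$. The matrix $E-(x\circ v)/(s\|u\|^2)$ annihilates $u$, and $v^\top\Psi v=0$. Therefore

$$
H[E,E]=\frac{\kappa(\Sigma,x,v)}{s^2\|u\|^4}\ge0,
$$

because $(\Sigma,x,v)$ satisfies conditions 1 and 2 but is not a concave tie. Lemma 2 completes the proof. ∎

Say that data are in *general position* if no nonzero polynomial of degree at most two vanishes on $N$ of the points.

**Lemma 6 (Separation).** *Let $f$ be tractable and $m\ge N$. For all admissible real data, there are an MIS $\mathbb S$ and a nonzero polynomial $q$ of degree at most two such that $q(z_i)\ge0$ for $i\in\mathbb S$ and $q(z_i)\le0$ otherwise.*

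*Proof.* **Step 1: generic data.** Admissible data form an open set. The conclusion passes to limits, since there are finitely many sets $\mathbb S$ and $q$ can be normalized. It therefore suffices to treat a dense subset.

For fixed $w$, the map from admissible data to $\Sigma_w$ is open. Indeed, $z_i\mapsto Tz_i$ sends $\Sigma_w$ to $T\Sigma_wT^\top$, and matrices $T$ near $I$ reach a whole neighborhood of $\Sigma_w$.

Let $V=\max_{w\in\mathcal W}f(\Sigma_w)$, a continuous function of the data. Suppose that $V$ were constant near some data set with maximizer $w$. By openness, $\Sigma_w$ would be a local maximum of $f$. So the level sets of $V$ are nowhere dense.

By (F1) and (F2), we may thus assume that $V$ is not a critical value of $f$, that every $\Sigma_{-\mathbb S}$ is regular, and that the data are in general position.

**Step 2: $f$ is not exceptional.** Let $w$ attain $V$ with as few fractional coordinates as possible. Then $\Psi=\Psi(\Sigma_w)\ne0$. Put

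$$
\psi(z)=(z-c_w)^\top\Psi(z-c_w)-\tau,\qquad \lambda=\min_{j:\,w_j>0}\psi(z_j).
$$

We have $\sum_jw_j\psi(z_j)=0$, and at least $N$ weights are positive. General position therefore gives $\lambda<0$. By Proposition 1, moving weight from $j$ to $i$ changes $f$ at a rate proportional to $\psi(z_i)-\psi(z_j)$. Optimality gives $\psi(z_i)\le\lambda$ whenever $w_i<1$.

If $w$ is not integral, it has two fractional coordinates $i$ and $j$, and $\psi(z_i)=\psi(z_j)=\lambda$. In the notation of Proposition 1, averaging these two equations gives

$$
x^\top\Psi x+v^\top\Psi v-\tau=\lambda<0 .
$$

Along the swap path (1), $f$ has a local maximum at $t=0$, which is not strict by Lemma 4. By (F1), $f$ is constant on the whole feasible part of the path. An endpoint is then a maximizer with fewer fractional coordinates, a contradiction.

Hence $w$ is integral. Its zero set is an MIS, and $q=\lambda-\psi$ has the required signs.

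**Step 3: $f$ is exceptional.** Let $\mathbb S$ be any MIS, and write $\Psi(\Sigma_{-\mathbb S})=\sigma uu^\top$. For any other size-$k$ set $\mathbb S'$, Lemma 5 shows that $f$ is at most $f(\Sigma_{-\mathbb S})$ on the segment from $\Sigma_{-\mathbb S}$ to $\Sigma_{-\mathbb S'}$. Differentiating at the first endpoint gives

$$
\sigma\,u^\top(\Sigma_{-\mathbb S'}-\Sigma_{-\mathbb S})u\le0 .
$$

So $\mathbb S$ maximizes or minimizes the retained variance of the numbers $t_i=u^\top z_i$.

If it minimizes the variance, the retained values are the $m$ closest to their own mean $\bar t$. Otherwise an exchange would lower their mean squared distance to $\bar t$, and hence the variance. Take $q=(u^\top z-\bar t)^2-\rho^2$, where $\rho$ is the largest retained distance.

If it maximizes the variance, no retained value lies strictly between two deleted values. This is because the variance is strictly convex in each value, so one of the two exchanges would increase it. Take $q=-(u^\top z-t_-)(u^\top z-t_+)$, where $t_-$ and $t_+$ are the extreme deleted values. ∎

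**Main argument.** The polynomial in Lemma 6 is nonconstant, since both $\mathbb S$ and its complement are nonempty. This proves the top-$k$ statement. If $m<N$, line 1 of the algorithm lists all feasible sets, so assume $m\ge N$.

Line 2 is a standard symbolic perturbation (see Emiris and Canny, 1995). For any $N$ perturbed points, the determinant of their monomials of degree at most two is a polynomial in $\epsilon$. Its leading coefficient is a determinant $\det(i^{e})$ with distinct positive nodes $i$. The exponents $e$ are distinct by uniqueness of base-three expansions. This generalized Vandermonde determinant is nonzero.

Hence, for all small $\epsilon>0$, the perturbed data are admissible and in general position, and all these determinants have constant signs. The signs can be read from the lowest nonzero coefficients. They determine the list.

Apply Lemma 6 to the perturbed data. The polynomials with the required weak signs form a nonzero polyhedral cone, which is pointed by general position. An extreme ray of this cone vanishes on exactly $N-1$ points. So line 3 lists an MIS of the perturbed data.

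The list is finite and independent of $\epsilon$. Letting $\epsilon\to0$ shows that it contains an MIS of the original data. The comparisons in line 4 take polynomial time by (F4). ∎

## A3. Proof of Theorem 1(b)

We reduce from (F5). Let $A=\sum_i|a_i|$, which we may assume positive, and put $t_i=\varepsilon a_i/A$. Then $\sum_i|t_i|=\varepsilon$, and each nonzero subset sum has absolute value at least $\varepsilon/A$.

We build an instance in which, if a zero-sum $k$-subset exists, every MIS reveals one. One MIS computation then decides (F5). Constants below do not depend on $k$, the $a_i$ or $\varepsilon$.

### Anchors

Let $\varphi(z)=(z,zz^\top)$ and $\mu_w=m^{-1}\sum_iw_i\varphi(z_i)$. For a function $g$ of $\Sigma$, put $\hat g(a,M)=g(M-\iota aa^\top)$. Then $g(\Sigma_w)=\hat g(\mu_w)$.

Fix $\Sigma\in\Omega$, a smooth $g$ with gradient $\Gamma$ at $\Sigma$, and a point $x$ with $x^\top\Gamma x<\operatorname{tr}(\Gamma\Sigma)$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and define

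$$
b_s=\Sigma^{1/2}\sum_js_ju_j,\qquad s\in\{\pm1\}^p .
$$

These $2^p$ points have mean zero and second moment $\Sigma$. Each satisfies $b_s^\top\Gamma b_s=\operatorname{tr}(\Gamma\Sigma)$.

Let $L$ be a multiple of $2^p$. Our instances contain $Lk$ *anchors*, split equally among points $b_s'$ near $b_s$. They also contain $2k$ *items* $z_1,\dots,z_{2k}$ near a point $x'$. We delete $k$ observations, so $m=(L+1)k$. Put $\alpha=k/m$ and

$$
\mu_*=\alpha\varphi(x')+(1-\alpha)2^{-p}\sum_s\varphi(b_s').
$$

**Lemma 7 (Anchors).** *There is $\gamma>0$ such that the following holds for all small $\delta$. Suppose that $\alpha$, $\|x'-x\|$, $\max_s\|b_s'-b_s\|$ and $\sum_{i\le2k}\|z_i-x'\|$ are at most $\delta$. Then all $\Sigma_w$ lie within $O(\delta)$ of $\Sigma$. Moreover, every size-$k$ set $\mathbb S$ containing an anchor has*

$$
g(\Sigma_{-\mathbb S})\le\hat g(\mu_*)-\gamma/m .
$$

*Proof.* For $w\in\mathcal W$,

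$$
m(\mu_w-\mu_*)=\sum_{\text{anchors }j}(1-w_j)\{\varphi(x')-\varphi(z_j)\}+\sum_{\text{items }i}w_i\{\varphi(z_i)-\varphi(x')\}. \tag{2}
$$

The first sum is $O(k)$ and the second is $O(\delta)$. Also $\mu_*=(0,\Sigma)+O(\delta)$. This proves the first claim.

Put $4\gamma=\operatorname{tr}(\Gamma\Sigma)-x^\top\Gamma x$. Then $D\hat g(0,\Sigma)[\varphi(x)-\varphi(b_s)]=-4\gamma$. By continuity, $D\hat g(\mu_*)[\varphi(x')-\varphi(b_s')]\le-3\gamma$. If $\mathbb S$ contains $\ell\ge1$ anchors, Taylor's theorem and (2) give

$$
g(\Sigma_{-\mathbb S})-\hat g(\mu_*)\le-\frac{3\gamma\ell}{m}+O\!\left(\frac{\delta}{m}+\frac{\ell^2}{m^2}\right).
$$

Since $\ell/m\le\alpha\le\delta$, the right side is at most $-\gamma/m$ for small $\delta$. ∎

The instances are thus admissible and bounded. The ratio $k/n=1/(L+2)$ can be made as small as desired. When only items are deleted, write $\mathbb I$ for the $k$ retained items and $T=\sum_{i\in\mathbb I}t_i$.

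### Case 1: $f$ has a concave tie

Let $(\Sigma,x,v)$ be the tie and take $g=f$. Fix a small $\delta$, a large $L$, and rational points $x'$ and $b_s'$ as in Lemma 7. The point $\mu_*$ is then rational and does not depend on the input.

Let $\psi(z)=D\hat f(\mu_*)[\varphi(z)]$. As $\delta\to0$, this polynomial tends to $z^\top\Psi z$, so $\nabla\psi(x')\ne0$. Also,

$$
D^2\hat f(0,\Sigma)[D\varphi(x)v,\,D\varphi(x)v]=\kappa(\Sigma,x,v)<0 .
$$

By continuity, there is an algebraic vector $v'\perp\nabla\psi(x')$ near $v$ such that $\xi=D\varphi(x')v'$ satisfies $D^2\hat f(\mu_*)[\xi,\xi]=-2K$ with $K>0$.

Choose an algebraic $y$ with $\nabla\psi(x')^\top y=-\frac12v'^\top\nabla^2\psi(x')v'$, and set $z(t)=x'+tv'+t^2y$. Then

$$
\psi(z(t))-\psi(x')=O(|t|^3),\qquad \varphi(z(t))-\varphi(x')=t\xi+O(t^2).
$$

Let item $i$ be a rational point within $\varepsilon^3/k$ of $z(t_i)$. If only items are deleted, (2) gives

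$$
\mu_w-\mu_*=\frac{T\xi+O(\varepsilon^2)}{m},\qquad D\hat f(\mu_*)[\mu_w-\mu_*]=O(\varepsilon^3).
$$

Taylor's theorem yields, for some constant $C$,

$$
\left|f(\Sigma_{-\mathbb S})-\hat f(\mu_*)+\frac{KT^2}{m^2}\right|\le C\varepsilon^3 .
$$

Take $\varepsilon=c/(mA)^2$ for a small rational constant $c$. Relative to $\hat f(\mu_*)$, a zero-sum selection loses at most $C\varepsilon^3$. Any other selection of items loses at least $(K/c-C)\varepsilon^3$. Deleting an anchor loses at least $\gamma/m$. For small $c$, both of the latter exceed $C\varepsilon^3$.

Every MIS therefore retains a zero-sum selection if one exists. The data have polynomial bit length and can be computed in polynomial time.

### Case 2: $f$ has a local maximum

Let $M$ be the value of the maximum, which is algebraic by (F2) and (F4). Choose a rational open ball in $\Omega$ on which $f\le M$ and equality is attained. Let $Z$ be the set of points of this ball where $f=M$.

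Choose an algebraic $\Sigma\in Z$ at which the order of vanishing $\nu$ of $f-M$ is smallest. All partial derivatives of order $\nu-1$ vanish on $Z$. One of them, $g$, has gradient $\Gamma\ne0$ at $\Sigma$.

Pick a rational $x$ with $x^\top\Gamma x\notin\{0,\operatorname{tr}(\Gamma\Sigma)\}$. Change the sign of $g$ if needed, so that $x^\top\Gamma x<\operatorname{tr}(\Gamma\Sigma)$. For a large fixed $L$, set $x'=x$ and

$$
\Sigma_B=\frac{\Sigma-(\alpha-\iota\alpha^2)xx^\top}{1-\alpha},\qquad
b_s'=\Sigma_B^{1/2}\sum_js_ju_j,\qquad z_i=(1+t_i)x .
$$

Lemma 7 applies. The matrix corresponding to $\mu_*$ is exactly $\Sigma$, so $\hat g(\mu_*)=0$.

Deleting an anchor gives $|g(\Sigma_{-\mathbb S})|\ge\gamma/m$. By (F3) on a small closed ball around $\Sigma$, it follows that $M-f(\Sigma_{-\mathbb S})\ge c_1m^{-J}$.

If only items are deleted, direct substitution gives

$$
\Sigma_{-\mathbb S}=\Sigma+\theta xx^\top,\qquad \theta=\frac{2(1-\iota\alpha)T+O(\varepsilon^2)}{m}.
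$$

Since $x^\top\Gamma x\ne0$, the function $g$ is nonzero on this line for small $\theta\ne0$. The line therefore meets $Z$ locally only at $\Sigma$. By (F1), $M-f$ has exact order $\theta^{2j}$ along it.

Take $\varepsilon=c/(Am^J)$ with $c$ small. A zero-sum selection has deficit $O\big((\varepsilon^2/m)^{2j}\big)$. Any other selection of items has deficit at least $c_2(\varepsilon/(mA))^{2j}$. For small $c$, the zero-sum deficit is below half of both lower bounds.

The resulting gap is at least an inverse power of $mA$, and the objective is Lipschitz in the data. Rounding the fixed algebraic anchors to polynomially many bits therefore preserves the gap and admissibility. ∎

## A4. Proof of Theorem 2

**Lemma 8 (Flat functions).** *Let $F$ be as in Lemma 2, with domain $\Omega$. Then $F$ and $-F$ are both quasi-convex if and only if $F$ is flat. If $F$ is rational, this holds if and only if $F=h(\ell_1/\ell_0)$, with $\ell_0,\ell_1$ affine, $\ell_0>0$ on $\Omega$, and $h$ strictly monotone.*

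*Proof.* Suppose that both are quasi-convex. By Lemma 2, $F$ has no local extrema. For $\eta\in F(\Omega)$, the sets $\{F<\eta\}$ and $\{F>\eta\}$ are thus nonempty, open and convex. A hyperplane separates them and meets neither. Each point of $\{F=\eta\}$ is a limit of points from both sets, so it lies on the hyperplane. Hence $F$ is flat.

Conversely, suppose that $F$ has a strict local extremum on a line. Then some nearby value is attained on both sides of it, and that level set is not convex. So flatness implies that $F$ and $-F$ are quasi-convex.

Now let $F=P/Q$ be flat. Homogenize $P$ and $Q$ to coprime forms of equal degree. For each $\eta\in F(\Omega)$, the homogenized equation $\lambda_\eta$ of the level hyperplane divides $P-\eta Q$.

For $\eta\ne\eta_0$, the complex subspace $\{\lambda_\eta=\lambda_{\eta_0}=0\}$ has codimension two and lies in $\{P=Q=0\}$. That variety also has codimension two, so the subspace is one of its finitely many irreducible components. Fixing $\eta_0$, we find that infinitely many $\lambda_\eta$ lie in the span of two of them, $\ell_0$ and $\ell_1$.

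Different level sets are disjoint, so $\ell_0$ and $\ell_1$ have no common zero in $\Omega$. Separate the origin from the convex set $(\ell_0,\ell_1)(\Omega)$. After a change of basis, this gives $\ell_0\ge0$ on $\Omega$, and hence $\ell_0>0$ because $\Omega$ is open.

Put $g=\ell_1/\ell_0$. The rational form $dF\wedge dg$ vanishes on infinitely many hyperplanes, so it vanishes identically. Since $dg\ne0$ and the level sets of $g$ are convex, $F=h(g)$ for a continuous $h$. This $h$ has no local extrema, so it is strictly monotone. Any function of this form is flat. ∎

**Part (a).** If $f$ is flat, Lemmas 2 and 8 exclude local maxima and concave ties for both $f$ and $-f$.

Conversely, let both be tractable. Fix a regular $\Sigma$, let $H$ be the Hessian, and put $P(x,v)=H[x\circ v,x\circ v]$. This polynomial is symmetric in $(x,v)$ and quadratic in each argument. Consider pairs with $x^\top\Psi v=0$ and $\Psi x\ne0$. Tractability gives

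$$
P(x,v)\ge0\ \text{ if }x^\top\Psi x<\tau,\qquad P(x,v)\le0\ \text{ if }x^\top\Psi x>\tau .
$$

If $\Psi$ is semidefinite, then $x^\top\Psi x$ and $\tau$ are nonzero and have the same sign. Rescaling $x$ produces both inequalities, so $P=0$ on all such pairs.

If $\Psi$ is indefinite, consider the pairs with $x^\top\Psi x<0<v^\top\Psi v$. Scaling up $x$ gives $P\ge0$. Scaling up $v$ and using symmetry gives $P\le0$.

The polynomial $x^\top\Psi v$ is irreducible if $\operatorname{rank}\Psi\ge2$, and is a product of two distinct linear forms otherwise. In either case, $P$ vanishes on a nonempty open subset of the smooth real zeros of each factor; in rank one, this uses symmetry. Such a subset is Zariski dense in the zero set of that factor. Therefore

$$
P(x,v)=(x^\top\Psi v)(x^\top Bv)
$$

for some matrix $B$, which is symmetric because $P$ is.

The quadratic form $\widetilde H[E,E]=H[E,E]-\frac14\operatorname{tr}(\Psi E)\operatorname{tr}(BE)$ thus vanishes on every $x\circ v$. In particular, it vanishes on $aa^\top$, on $bb^\top$, and on $aa^\top-bb^\top=\frac12(a+b)\circ(a-b)$. Polarization gives $\widetilde H[aa^\top,bb^\top]=0$. Rank-one matrices span the symmetric matrices, so $\widetilde H=0$.

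It follows that $H[E,E]=0$ whenever $\operatorname{tr}(\Psi E)=0$. By Lemma 2, both $f$ and $-f$ are quasi-convex, and Lemma 8 finishes the proof.

**Part (b).** Let both directions be tractable. At each $\Sigma$, one of $f$ and $-f$ has $\tau\ge0$, so Lemma 3 gives $\operatorname{rank}\Psi\le1$. Lemmas 5 and 8 then show that $f$ is flat.

Conversely, let $f$ be flat with $\operatorname{rank}\Psi\le1$. Condition 2 of a concave tie forces $\Psi v=0$, so $\kappa=D^2f[x\circ v,x\circ v]$. Lemmas 2 and 8 exclude concave ties and local maxima in both directions.

Finally, scale invariance gives $\tau\equiv0$. At a regular point, $\Psi$ is then indefinite and has rank at least two. Lemma 3 applies to both $f$ and $-f$, and Theorem 1(b) gives hardness. ∎

## A5. Proof of Theorem 3

**Quasi-convex case.** The retained averages span a polytope in the fixed dimension $d$, and $F$ attains its maximum over this polytope at a vertex. The polytope is a linear image of $\mathcal W$, whose edge directions are $e_i-e_j$. Its vertices, with corresponding subsets, can therefore be listed in polynomial time (Onn and Rothblum, 2004, Theorem 2.6 and its proof).

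**Hardness.** If $F$ is not quasi-convex, Lemma 2 and (F4) give algebraic $\mu$ and $\xi$ such that $t\mapsto F(\mu+t\xi)$ has a strict local maximum at $0$. Its deficit has some exact order $t^{2j}$.

We claim that, for some $r$, every point near $\mu$ is the average of $\varphi$ over an $r$-point cluster in a fixed bounded set.

The partial derivatives of $\varphi$, taken over all points, span $\mathbb R^d$. Otherwise a nontrivial combination of its coordinates would be constant. Hence the averaging map is a submersion at some $d$-point cluster, and nearby clusters cover a ball of some radius $\rho$ around a point $\mu_1$.

Choose a rational $\beta>0$ so small that $(\mu-\beta\mu_1)/(1-\beta)$ lies in the domain, and thus in $\operatorname{conv}\varphi(\mathbb R^p)$. Approximate this point within $\beta\rho/2$ by the average $\mu_2$ over a finite cluster. Combine copies of the two clusters in proportions $\beta:1-\beta$. Varying the first one covers the ball of radius $\beta\rho$ around $\beta\mu_1+(1-\beta)\mu_2$. This ball contains a neighborhood of $\mu$, which proves the claim.

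Given an instance of (F5), take $t_i=\varepsilon a_i/A$ with $\varepsilon$ a small constant. Use $2k$ clusters with averages $\mu+t_i\xi$, and delete $k$ of them. A zero-sum selection attains $F(\mu)$. Every other selection falls short by at least $c\,(kA)^{-2j}$, for a constant $c>0$.

Each cluster solves a polynomial system in a fixed number of unknowns. By (F4), it can be approximated in polynomial time by rational points, closely enough to preserve this gap. Finding an MIS is therefore NP-hard.

The two-sided statements follow from Lemma 8. ∎
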